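# Incentivizing Honesty despite Stein's Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitors who pool their data can be discouraged from sabotage by charging them for disagreeing with their peers. Guarantees for such penalties exclude manipulations that are correlated with a player's estimation error, since these seem to require knowledge of the unknown parameter. However, in dimension $d\ge3$, Stein's paradox supplies a manipulation that is profitable whatever the parameter is. We ask which penalties are immune to this, and at what price. For Gaussian mean estimation, we show that immunity multiplies the smallest achievable variance of a player's net cost by exactly $d-1$. The optimum is attained by a budget-balanced rule that adds a charge for disagreement along the direction of a peer's report. We then turn to penalties that are invariant under translations and rotations. Subject to a regularity condition, these are immune if and only if the expected cost of a small lie vanishes to order at least $d$. We construct such penalties in every dimension and show that they necessarily provide exponentially weak incentives.

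## 1 Introduction

Firms that train a model together may compete downstream, and each can then gain by degrading the others' models. Dorner et al. (2023) formalize this as a game. For mean estimation, they show that honesty becomes a Nash equilibrium once players pay for the squared distance between their report and the average report.

Some restriction on manipulations is needed for such a result, because a player who happened to guess the true mean would prefer to report it. Dorner et al. require the bias a player adds to be uncorrelated with that player's estimation error. This rules out lucky guesses, but it also rules out the estimator of James and Stein (1961), which involves no luck. In three or more dimensions, a player who reports it does better than an honest player for *every* value of the mean. Moreover, the biases of players who do so point in the same direction and do not average out.

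Dorner et al. mention Stein's paradox as an obstacle to analyzing defenses. We study it as an attack. *Can a mechanism deter sabotage without offering a lie that pays off for every value of the parameter?* We call mechanisms without such a lie Stein-proof.

**Contributions** We answer this question for Gaussian data and unrestricted attacks. Suppose that a bias $b$ is to cost at least $\kappa|b|^2$ in expectation. The smallest variance of a player's net cost is $2d\kappa^2$ among all mechanisms, and we prove that it is $2d(d-1)\kappa^2$ among Stein-proof ones (Theorems 4.2 and 5.1). The lower bound covers payment rules of any functional form. With larger constants, our mechanism also withstands arbitrary joint changes of report and final estimator, at a mean squared error below that of the pooled mean (Theorem 5.2).

The optimal mechanism singles out an origin. For translation-invariant mechanisms, we show that the critical dimension of Stein's paradox is the order to which the cost of lying vanishes (Theorem 6.1). The familiar threshold of two is the quadratic case. We realize every even order by a budget-balanced rule based on cube roots of unity (Theorem 6.2), and quantify how weak the resulting incentives must be (Corollary 6.3).

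## 2 Related work

**Incentives in collaborative learning** Our starting point is Theorem 5.1 of Dorner et al. (2023). Payments against gradient manipulation were subsequently developed by Chakarov et al. (2024) and Chen and Wang (2026). Chen et al. (2023) and Clinton et al. (2024) allow arbitrary misreports in normal mean estimation, and evaluate strategies by their worst-case risk. That criterion cannot detect a gain which is positive everywhere but vanishes at infinity, as the gain from shrinkage does. We compare entire risk functions.

**Peer prediction mechanisms** With a common prior known to the server, scoring rules make honesty a Bayesian equilibrium (Miller et al., 2005). Without such a correction, rewarding agreement pulls reports toward common knowledge (Waggoner and Chen, 2014). The manipulations we study need no prior, and our optimal mechanism deters data-independent noise and bias for each value of the mean separately.

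**Admissibility** Brown (1966) extended the paradox of Stein (1956) to broad classes of invariant losses under a nondegeneracy condition. Theorem 6.1 treats losses that are degenerate to any order. A different change of critical dimension is known for estimating a single coordinate (Portnoy, 1975).

The idea of weighting the error along the mean goes back to James and Stein (1961), who give a loss counting only this component, under which the observation stays admissible. Such a loss leaves sabotage in the other $d-1$ directions free. For a fixed quadratic loss, the condition that shrinkage helps when the trace exceeds twice the top eigenvalue is classical (Bock, 1975). We extend it to arbitrary parameter-dependent costs. Our admissibility proofs use the method of Blyth (1951), with integration by parts as in Brown and Hwang (1982).

## 3 Competitive mean estimation with unrestricted attacks

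**Formal setup** There are $N\ge3$ players. We consider the isotropic Gaussian case of the game of Dorner et al. After rescaling, the local mean of player $i$ is $x^i=\mu+z^i$, where $\mu\in\mathbb R^d$ is unknown and the $z^i\sim\mathcal N(0,I)$ are independent. Player $i$ sends $m^i\in\mathbb R^d$, receives the average $\bar m$, forms an estimate $\theta^i$ and obtains the reward

$$\frac1{N-1}\sum_{j\ne i}|\theta^j-\mu|^2-\lambda_i|\theta^i-\mu|^2-p^i(m^1,\dots,m^N),\qquad \lambda_i>0 .$$

A *mechanism* is a choice of penalties $p^i$, symmetric in the players. It is budget-balanced if $\sum_ip^i=0$.

**Players' strategies** An attack is a report $m^i=x^i+u$, where $u$ is any measurable function of $x^i$ and private randomness. The residuals of a player's individual samples count as private randomness, since $x^i$ is sufficient. Except in Section 5.2, players remove their own manipulation and use $\theta^i=\bar m-u/N$. Against honest rivals, this is the best of the defenses considered by Dorner et al., for every $\mu$ and every attack.

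**Players' costs** Suppose that all rivals of player $i$ are honest, and write $x=x^i$, $z=z^i$. Then $\theta^i$ does not depend on $u$. Given $m^i=\mu+y$, each rival has mean squared error $(|y|^2+(N-1)d)/N^2$. The player therefore minimizes the expectation of the *net cost*

$$W_\mu(y)=\mathbb E_\mu\,p^i(\mu+y,x^{-i})-|y|^2/N^2$$

at $y=z+u$. We assume throughout that $W_\mu$ is finite and $\mathbb EW_\mu(z)^2<\infty$. Define the *deterrent* and the *variance* of the mechanism by

$$R_\mu(b)=\mathbb E[W_\mu(z+b)-W_\mu(z)],\qquad V=\sup_\mu\operatorname{Var}W_\mu(z).$$

Thus $V$ measures how much an honest player's net cost depends on the luck of their own sample, after averaging over the peers' samples.

**Definition 1.** For $\kappa>0$, a mechanism is *$\kappa$-strict* if $R_\mu(b)\ge\kappa|b|^2$ for all $\mu$ and $b$.

Under such a mechanism, any noise or bias $u$ that is independent of the data costs at least $\kappa\,\mathbb E|u|^2$.

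**Definition 2.** The cost of an attack is $\Delta(\mu)=\mathbb E_\mu[W_\mu(z+u)-W_\mu(z)]$. The attack is *safe* if $\Delta(\mu)$ exists and is at most zero for all $\mu$. A mechanism is *Stein-proof* if every safe attack has $u=0$ almost surely. Honesty is *dominated* if some attack has $\Delta(\mu)<0$ for all $\mu$.

## 4 Shrinkage as an attack

The penalty of Dorner et al. is

$$p^i_C=C|m^i-\bar m|^2-\frac C{N-1}\sum_{j\neq i}|m^j-\bar m|^2 .$$

Expanding the squares gives $W_\mu(y)=\kappa|y|^2+\text{const}$, where

$$\kappa=C\,\frac{N-2}N-\frac1{N^2}.\tag{1}$$

Their equilibrium condition on $C$ is exactly $\kappa>0$.

**Proposition 4.1.** *For $\kappa>0$, the mechanism $p_C$ has $V=2d\kappa^2$, which is minimal among $\kappa$-strict mechanisms. If $d\ge3$, honesty is dominated by $u=-(d-2)x/|x|^2$. If all players use this attack and $|\mu|^2=d$, then $\mathbb E|\bar m-\mu|^2\ge(d-2)^2/(4d)$ for every $N$.*

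In comparison, honest play has error $d/N$. The attack lies outside the class allowed by Dorner et al., so their theorem is unaffected. Increasing $C$ only makes it more profitable, and our next result shows that no other rule of comparable variance helps.

**Theorem 4.2.** *Let $d\ge3$. In every $\kappa$-strict mechanism with $V<2d(d-1)\kappa^2$, honesty is dominated by a smooth deterministic attack.*

Intuitively, a small and slowly varying shrinkage sees only the Hessian of the deterrent. It gains in the $d-1$ directions orthogonal to $\mu$ and can lose only along $\mu$. To stop it, one eigenvalue must match all the others combined. Both results are proven in Appendix B.

## 5 Mechanisms that resist shrinkage

### 5.1 Directional penalties

This suggests charging extra for errors along $\mu$. The server does not know that direction, but a third player's report is a good enough substitute.

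Let $N\ge4$ and $K\ge0$. The *directional mechanism* consists of $p_C$ and the following transfers. For each ordered triple $(i,j,l)$ of distinct players, player $i$ pays

$$\frac{K}{(N-1)(N-2)}\left((m^i-m^j)\cdot\frac{m^l}{|m^l|}\right)^2,$$

or zero if $m^l=0$. This amount is divided equally among the remaining $N-3$ players.

**Theorem 5.1.** *Let $d\ge2$ and let $\kappa>0$ be given by (1). The directional mechanism is budget-balanced and $\kappa$-strict, and expected penalties under honest play are zero. It is Stein-proof if $K\ge(d-2)\kappa$, and honesty is dominated otherwise.*

*For $K=(d-2)\kappa$ it has $V=2d(d-1)\kappa^2$. This is the minimum over all $\kappa$-strict Stein-proof mechanisms.*

The net cost is a quadratic form with a matrix $A(\mu)\succeq\kappa I$. We construct a prior $\pi$ for which $\pi A$ is divergence-free. Under this prior, the unshrunk local mean is the player's optimal report. For $K\ge(d-2)\kappa$, the prior decays at least as fast as $|\mu|^{2-d}$, which suffices to exclude safe attacks. See Appendix C for the proof.

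The server does not need the noise level, as the penalties are homogeneous of degree two. Furthermore, $A(\mu)\succeq\kappa I$ holds for any noise distribution with finite variance. Attacks with $\mathbb E[uz^\top]=0$ are therefore deterred beyond the Gaussian case.

### 5.2 Unrestricted defenses

A player could also apply shrinkage to the final estimate, and use the gain to cover the losses of a lie. To exclude this, the recommended estimate must itself leave no room for improvement.

**Theorem 5.2.** *Let $d\ge3$, $N\ge4$, $C>\frac4{N(N-2)}$ and $K=(d-2)C\frac{N-2}N$. There is a map $\delta:\mathbb R^d\to\mathbb R^d$ such that, in the directional mechanism, the profile $m^i=x^i$, $\theta^i=\delta(\bar m)$ has the following properties.*

1. *Every player's mean squared error is less than $d/N$ for every $\mu$.*
2. *Suppose one player switches to any attack and any final estimator with finite second moments, and that this lowers their expected reward for no $\mu$. Then both the report and the estimate are almost surely unchanged.*

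Here $\delta$ is the posterior mean under the divergence-free prior, so that a single prior justifies both the report and the estimate. We prove this in Appendix C.

## 6 Beyond quadratic penalties: translation-invariant mechanisms

Unlike $p_C$, the directional mechanism depends on the choice of an origin. We now require penalties to be unchanged when all reports are shifted by the same vector. Then $W$ and $R$ do not depend on $\mu$.

The deterrent $R$ is analytic. We call its lowest nonzero homogeneous Taylor term at zero its *leading form*. If the mechanism is also invariant under orthogonal maps and $0\le R\not\equiv0$, this form is a positive multiple of $|b|^q$ for some even $q$.

We call a mechanism *regular* if $W$ is bounded below, $R(b)>0$ for $b\ne0$, and for some constant $c$,

$$\big(\mathbb E[(W(z+b)-W(z))^2]\big)^{1/2}\le cR(b)\qquad\text{whenever }|b|\ge1 .$$

**Theorem 6.1.** *Consider a translation-invariant mechanism whose leading form has degree $q$ and is positive away from zero.*

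1. *If $d>q$, honesty is dominated.*
2. *If $d\le q$ and the mechanism is regular, it is Stein-proof.*

Intuitively, a player whose belief is spread over a ball of radius $L$ can gain about $L^{-q}$ on average. A safe attack can concentrate this gain on a bounded region, where it amounts to about $L^{d-q}$. The proof, including the borderline case $d=q$, is in Appendix D.

Deterrents of every even order exist. Let $\omega=e^{2\pi\sqrt{-1}/3}$ and $Z_{ijl}=m^i+\omega m^j+\omega^2m^l$. Write $Z\cdot Z$ for the sum of the squared coordinates of $Z$, without conjugation. For even $q$, let $T^i_q$ be the average of $\operatorname{Re}\,(Z_{ijl}\cdot Z_{ijl})^{q/2}$ over ordered pairs $(j,l)$ of distinct rivals of $i$. Expanding shows that $p_C^i=C\frac{N-2}NT_2^i$, so this family extends the penalty of Dorner et al.

**Theorem 6.2.** *Let $q\ge d$ be even and $\eta>0$. The mechanism $p^i=T_2^i/N^2+\eta T^i_q$ has deterrent $R(b)=\eta|b|^q$ and is Stein-proof. This holds for Gaussian noise with any common nonsingular covariance, which the server need not know. The mechanism is budget-balanced if $3\nmid q$, and can be made so for every $q$ if $N\ge4$.*

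In statistical terms, every dimension admits a polynomial loss, invariant under Euclidean motions, for which the observation is the unique best equivariant estimator of a normal mean and is admissible. As an incentive scheme, however, invariance is expensive.

**Corollary 6.3.** *Consider a translation-invariant mechanism with $R\ge0$ in which honesty is not dominated.*

1. *If $R(b)\ge c|b|^q$ near zero for some $c>0$, then $d$ is bounded in terms of $q$ alone. For $q=2$, the bound is $d\le2$.*
2. *If the mechanism is also invariant under orthogonal maps, then $R(b)\le2\cdot0.91^d\sqrt V$ whenever $|b|^2\le d/2$.*

In the second case, a lie that raises the mean squared error of a report by one half costs an exponentially small fraction of a standard deviation. Under the optimal directional mechanism, the same lie costs at least $\sqrt{V/8}$.

## 7 Conclusion

We showed that the peer-agreement penalty invites a lie that pays off for every value of the mean in dimension three and above. Removing all such lies costs exactly a factor $d-1$ in variance, and it cannot be done with a quadratic deterrent unless the server gives up translation invariance. Our analysis concerns unilateral deviations in a single round with Gaussian data. We leave multi-round optimization open.

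## A Preliminaries

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\phi$ be the standard Gaussian density. The symbol $\lesssim$ hides constants, and the constant $c$ may change between lines.

**Hermite expansions** For $W\in L^2(\phi)$, the function $R(b)=\mathbb E[W(z)(e^{b\cdot z-|b|^2/2}-1)]$ is entire. With $H_\alpha$ the monic Hermite polynomials, differentiation and Parseval's identity give

$$\partial^\alpha R(b)=\mathbb E[W(z+b)H_\alpha(z)]\quad(\alpha\ne0),\qquad \operatorname{Var}W(z)=\sum_{\alpha\ne0}\frac{(\partial^\alpha R(0))^2}{\alpha!}.\tag{2}$$

In particular, if the quadratic part of $R$ is $b^\top Ab$, then $\operatorname{Var}W(z)\ge2\operatorname{tr}A^2$.

**Cutoffs** For $0<\tau\le1/2$, let $\chi(x)=\exp(-\langle x\rangle^\tau)$ and $\ell(x)=\langle x\rangle^{\tau-1}\le1$. Then $\log\chi$ is $\tau$-Lipschitz, $\log\ell$ is $1$-Lipschitz, and $\chi\to1/e$ pointwise as $\tau\to0$. Uniformly in $\tau$,

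$$|\partial^\alpha\chi|\lesssim\tau\chi\ell^{|\alpha|}\quad(\alpha\neq0),\qquad\int\chi\ell^d\,dx\lesssim\frac1\tau.\tag{3}$$

The first bound follows from $|\partial^\beta\langle x\rangle^\tau|\lesssim\tau\ell^{|\beta|}$ for $\beta\neq0$. The second follows from polar coordinates and the substitution $s=\langle x\rangle^\tau$.

**A radial function** Let $d\ge2$, $x\sim\mathcal N(\mu,I)$, $r=|\mu|$, $\hat\mu=\mu/r$ and

$$h(r)=\int_0^1s^{d-1}e^{-r^2(1-s^2)/2}\,ds .$$

Insert $|x|^{-2}=\int_0^\infty e^{-t|x|^2}dt$ and substitute $s^2=1/(1+2t)$. This gives $\mathbb E[x/|x|^2]=h\mu$, and $\mathbb E[(v\cdot x)^2/|x|^2]=h$ for unit vectors $v\perp\mu$. By rotational symmetry about $\mu$, and since the trace is one,

$$B(\mu):=\mathbb E\frac{xx^\top}{|x|^2}=hI+(1-dh)\hat\mu\hat\mu^\top.\tag{4}$$

The function $h$ is decreasing, $h(0)=1/d$, and $s^{d-1}\le s$ gives $h\le r^{-2}$. Differentiating $h=r^{-d}e^{-r^2/2}\int_0^rt^{d-1}e^{t^2/2}dt$ yields

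$$rh'=1-(d+r^2)h.\tag{5}$$

Hence also $h\ge1/(d+r^2)$.

## B Proofs on attacks

**Proof of Proposition 4.1.** We have $\operatorname{Var}(\kappa|z|^2)=2d\kappa^2$. In any $\kappa$-strict mechanism, $R_\mu$ has no linear term and its quadratic part satisfies $A_\mu\succeq\kappa I$. Minimality thus follows from (2).

Gaussian integration by parts gives the James–Stein identity $\Delta(\mu)=-\kappa(d-2)^2\,\mathbb E_\mu|x|^{-2}<0$. If everyone attacks, the bias of $\bar m$ has norm $(d-2)hr\ge(d-2)r/(d+r^2)$. Setting $r^2=d$ completes the proof. ∎

Next, we compute the cost of a slowly varying attack, without assuming that $W$ is smooth. For a polynomial $P$ and a vector field $v$, set $D_Pv=\sum_j(\partial_jP)(\nabla)\,v_j$.

**Lemma B.1.** *Let $q\ge2$ and $s\ge0$. Let $v:\mathbb R^d\to\mathbb R^d$ be smooth with $|\partial^\alpha v(x)|\lesssim\langle x\rangle^{-1-s-|\alpha|}$ for each $\alpha$. For small $\varepsilon>0$ and all $L\ge1$, the equation*

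$$m=x+\frac\varepsilon L\,v(m/L)$$

*defines a smooth attack. Suppose that $R_\mu$ has no Taylor terms of degree below $q$, and let $P$ be its term of degree $q$. Then*

$$\Big|\Delta(\mu)-\frac{\varepsilon}{L^q}(D_Pv)(\mu/L)\Big|\le c\,\sqrt{\operatorname{Var}W_\mu(z)}\;\frac\varepsilon{L^q}\Big(\varepsilon+\frac1L\Big)\langle\mu/L\rangle^{-q-s}.$$

*The constant $c$ and the allowed range of $\varepsilon$ depend only on $d,q,s,v$.*

*Proof.* For small $\varepsilon$, the map $m\mapsto m-(\varepsilon/L)v(m/L)$ is the identity minus a smooth contraction, and hence a diffeomorphism. Subtracting a constant, we may assume that $W=W_\mu$ has $\mathbb EW(z)=0$. Put

$$\xi=\mu/L,\quad\rho=\langle\xi\rangle,\quad t=\frac1{L\rho},\quad\varepsilon'=\varepsilon\rho^{-s},\quad\tilde v(w)=\rho^{1+s}v(\xi+\rho w).$$

At $m=\mu+y$, the displacement $m-x$ equals $\varepsilon't\,\tilde v(ty)$. By a change of variables, $m-\mu$ has density $\phi(y)F(ty,t)$, where

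$$F(w,t)=\exp\!\Big(\varepsilon'\,w\cdot\tilde v(w)-\tfrac12\varepsilon'^2t^2|\tilde v(w)|^2\Big)\det\!\big(I-\varepsilon't^2D\tilde v(w)\big).$$

Let $F_q$ be the Taylor polynomial of $F$ of degree $q$ in $(w,t)$ at the origin, with $\varepsilon'$ and $\tilde v$ held fixed.

On $|w|\le1/2$ we have $\langle\xi+\rho w\rangle\ge\rho/2$, so each derivative of $\tilde v$ is bounded uniformly in $\xi$. Each derivative of $F-1$ is therefore $O(\varepsilon')$ there, for $0\le t\le1$. For $t|y|\le1/2$, this gives

$$|(F-F_q)(ty,t)|\lesssim\varepsilon't^{q+1}\langle y\rangle^{q+1}.$$

For $t|y|>1/2$, the same expression bounds $|F_q-1|$. The displacement and its Jacobian are $O(\varepsilon)$ everywhere, so in this region

$$|F-1|\lesssim\varepsilon e^{c|y|}\le\varepsilon(2t|y|)^{q+1+s}e^{c|y|}.$$

Since $\varepsilon t^s\le\varepsilon'$, the function $y\mapsto(F-F_q)(ty,t)$ has $L^2(\phi)$ norm $O(\varepsilon't^{q+1})$.

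By (2), $W$ is orthogonal to all polynomials of degree below $q$, and $\mathbb E[W(z)z^\alpha]=\partial^\alpha P$ for $|\alpha|=q$. Only the monomials $w^\alpha$ with $|\alpha|=q$ therefore contribute to $\mathbb E[WF_q]$, and

$$\mathbb E[W(z)F_q(tz,t)]=t^q\,P(\nabla_w)e^{\varepsilon'w\cdot\tilde v(w)}\Big|_{w=0}=t^q\Big(\varepsilon'(D_P\tilde v)(0)+O\big(\varepsilon'^2\|W\|_{L^2(\phi)}\big)\Big).$$

Here we used $P(\nabla)(w_jf)=w_jP(\nabla)f+(\partial_jP)(\nabla)f$, and bounded the coefficients of $P$ by (2). Finally, $(D_P\tilde v)(0)=\rho^{q+s}(D_Pv)(\xi)$ and $t^q\varepsilon'=\varepsilon L^{-q}\rho^{-q-s}$. Applying Cauchy–Schwarz to $\mathbb E[W(F-F_q)]$ completes the proof. ∎

**Lemma B.2.** *Consider a $\kappa$-strict mechanism with $V<\infty$, and let $b^\top A_\mu b$ be the quadratic part of $R_\mu$. If $\gamma:=\inf_\mu(\operatorname{tr}A_\mu-2\|A_\mu\|_{\rm op})>0$, then honesty is dominated by a smooth deterministic attack.*

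*Proof.* Apply Lemma B.1 with $q=2$, $s=0$ and $v(x)=-x/\langle x\rangle^2$. Then

$$D_Pv(\xi)=-\frac{2\operatorname{tr}A_\mu}{\langle\xi\rangle^2}+\frac{4\,\xi^\top A_\mu\xi}{\langle\xi\rangle^4}\le-\frac{2\gamma}{\langle\xi\rangle^2}.$$

Thus $\Delta(\mu)<0$ for all $\mu$ once $c\sqrt V(\varepsilon+1/L)<2\gamma$. ∎

**Proof of Theorem 4.2.** Let $a_1\ge\dots\ge a_d\ge\kappa$ be the eigenvalues of $A_\mu$. By (2), $2\sum_ja_j^2\le V$. Hence

$$\operatorname{tr}A_\mu-2a_1\ge(d-1)\kappa-\sqrt{V/2-(d-1)\kappa^2}.$$

The right side does not depend on $\mu$, and it is positive when $V<2d(d-1)\kappa^2$. Lemma B.2 applies. ∎

## C Proofs on directional penalties

We first construct the prior. For a random vector $w$, write $\|w\|_\tau^2=\int\pi\chi^2\,\mathbb E_\mu|w|^2\,d\mu$.

**Lemma C.1.** *Let $d\ge2$ and $A=\kappa I+KB$, with $\kappa>0$ and $K\ge(d-2)\kappa$. There is a smooth radial function $0<\pi\lesssim\langle\mu\rangle^{2-d}$ such that, for every attack with $\|u\|_\tau<\infty$,*

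$$\Big|\int\pi\chi^2\,\mathbb E_\mu[u^\top Az]\,d\mu\Big|\lesssim\sqrt\tau\,\|u\|_\tau .$$

*Proof.* By (4), $A$ has the eigenvalue $a=\kappa+K(1-(d-1)h)$ along $\mu$ and the eigenvalue $a_\perp=\kappa+Kh$ orthogonal to $\mu$. Both are smooth functions of $r^2$, and they agree at zero. Set

$$\pi(\mu)=\frac1{a(r)}\exp\Big(-(d-1)\int_0^r\Big(1-\frac{a_\perp(s)}{a(s)}\Big)\frac{ds}s\Big).\tag{6}$$

The row-wise divergence of $\pi A$ is $\big[(\pi a)'+(d-1)\pi(a-a_\perp)/r\big]\hat\mu=0$. Moreover,

$$(d-1)a_\perp-a=(d-2)\kappa-K+2(d-1)Kh\le2(d-1)K/r^2 .$$

Thus $(d-1)(1-a_\perp/a)\ge d-2-c/r^2$, which gives $\pi\lesssim\langle\mu\rangle^{2-d}\le\ell^{d-2}$. By (3),

$$\int\pi|\nabla\chi|^2\lesssim\tau^2\int\pi\chi^2\ell^2\lesssim\tau.\tag{7}$$

Fix $x$ and the private randomness, so that $u$ is fixed. Since $(x-\mu)\phi(x-\mu)=\nabla_\mu\phi(x-\mu)$, integration by parts gives

$$\int\pi\chi^2\,u^\top A(x-\mu)\,\phi(x-\mu)\,d\mu=-2\int\pi\chi\,u^\top A\nabla\chi\;\phi(x-\mu)\,d\mu .$$

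Now integrate over $x$ and the private randomness. As $A$ is bounded, Cauchy–Schwarz and (7) give the claim. ∎

**Proof of Theorem 5.1.** Budget balance holds by construction, and symmetry then gives zero expected penalties under honest play. The directional transfers that player $i$ receives do not involve $m^i$. Those that player $i$ pays have expectation $K(y^\top By+1)$ given $m^i=\mu+y$. Hence $W_\mu(y)=y^\top Ay+\text{const}$ with $A=\kappa I+KB\succeq\kappa I$, and the mechanism is $\kappa$-strict.

Let $\hat x=x/|x|$. By Jensen's inequality,

$$\operatorname{Var}W_\mu(z)=2\operatorname{tr}A^2\le2\,\mathbb E\operatorname{tr}(\kappa I+K\hat x\hat x^\top)^2=2\big((\kappa+K)^2+(d-1)\kappa^2\big),$$

with equality in the limit $|\mu|\to\infty$. For $K=(d-2)\kappa$, this gives $V=2d(d-1)\kappa^2$. No $\kappa$-strict Stein-proof mechanism does better, by Theorem 4.2 for $d\ge3$ and Proposition 4.1 for $d=2$.

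If $K<(d-2)\kappa$, then $\operatorname{tr}A-2\|A\|_{\rm op}\ge(d-2)\kappa-K>0$, so honesty is dominated by Lemma B.2.

Now let $K\ge(d-2)\kappa$ and let $u$ be safe, so that $\mathbb E_\mu[u^\top Au+2u^\top Az]\le0$ for all $\mu$. The integrand is at least $\frac12u^\top Au-2z^\top Az$. Hence $\sup_\mu\mathbb E_\mu|u|^2<\infty$, and so $\|u\|_\tau<\infty$. Integrating against $\pi\chi^2$ and using Lemma C.1 gives $\kappa\|u\|_\tau^2\lesssim\sqrt\tau\|u\|_\tau$.

Letting $\tau\to0$, Fatou's lemma yields $\int\pi\,\mathbb E_\mu|u|^2d\mu=0$. The laws of $x$ for different $\mu$ are equivalent, so $u=0$ almost surely for every $\mu$. ∎

For Theorem 5.2, put $k=d-2$ and $C'=C(N-2)/N>4/N^2$. Given $m^i=\mu+y$, the expected penalty alone is $y^\top Ay+\text{const}$, where now $A=C'(I+kB)$. Let $\pi$ be the prior (6) for this matrix. Let $M$ be the marginal density of the pooled mean $\bar x\sim\mathcal N(\mu,I/N)$ under $\pi$, and let $\delta(\bar x)$ be the posterior mean of $\mu$.

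**Lemma C.2.** *The function $\log\pi$ is Lipschitz, the map $\delta$ is $2$-Lipschitz, and $\mathbb E_\mu|\delta(\bar x)-\mu|^2<d/N$ for all $\mu$.*

*Proof.* We first show that $g=-r(\log\pi)'$ is increasing and less than $k$. Here $a=C'(d-1)(1-kh)$ and $a_\perp=C'(1+kh)$, with $kh\le k/d<1$. Equations (5) and (6) give

$$g=\frac{kr^2h}{1-kh},\qquad\frac{rg'}g=\frac{Q}{h(1-kh)},\qquad Q:=1-(k+r^2)h-2kh^2 .$$

We have $Q(0)=4/d^2>0$. At a zero of $Q$, equation (5) reads $rh'=-2h(1-kh)$, so that

$$rQ'=-2r^2h-(k+r^2+4kh)\,rh'=4kh^2(2-kh)>0 .$$

This is impossible at a first zero, so $Q>0$ everywhere. Hence $g$ increases, and $r^2h<1-kh$ gives $g<k$. Since also $g=O(r^2)$, the gradient norm $g/r$ of $\log\pi$ is bounded.

We next transfer these properties to $g_M=-r(\log M)'$, where now $r=|\bar x|$. Regard $\pi$ as a function of $G=N|\mu|^2/2$, and put $\nu=Nr^2/2$. The Poisson representation of the noncentral chi-squared law gives

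$$M=\sum_{j\ge0}e^{-\nu}\frac{\nu^j}{j!}M_j,$$

where $M_j$ is the mean of $\pi$ for $G\sim\mathrm{Gamma}(d/2+j)$. For $j\ge1$, integration by parts gives

$$M_j/M_{j-1}=1-\frac{\epsilon_j}{j+k/2},$$

where $\epsilon_j\in(0,k/2)$ is the mean of $g/2$ under the density proportional to $\pi\,G^{j+k/2-1}e^{-G}$. These densities have monotone likelihood ratios, so $\epsilon_j$ is nondecreasing.

It follows that $g_M/2=-\nu\,\partial_\nu M/M$ is the mean of

$$j\Big(\frac{M_{j-1}}{M_j}-1\Big)=\frac{j\epsilon_j}{j+k/2-\epsilon_j}\qquad(\text{zero for }j=0)$$

under weights proportional to $\nu^jM_j/j!$. This sequence is nondecreasing and less than $k/2$, and the weights have monotone likelihood ratios in $\nu$. Thus $g_M$ is nondecreasing and lies in $(0,k)$ for $r>0$.

Differentiating under the integral gives

$$\delta(\bar x)=\bar x+\frac{\nabla\log M}N=\Big(1-\frac{g_M}{Nr^2}\Big)\bar x,\qquad D\delta=N\operatorname{Cov}(\mu\mid\bar x)\succeq0 .$$

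The tangential eigenvalue $1-g_M/(Nr^2)$ therefore lies in $[0,1]$. The radial eigenvalue $1+g_M/(Nr^2)-g_M'/(Nr)$ then lies in $[0,2]$. Lastly, $\delta$ has the form studied by Baranchik (1970), and Gaussian integration by parts gives

$$\mathbb E_\mu|\delta(\bar x)-\mu|^2=\frac dN-\frac1{N^2}\mathbb E_\mu\Big[\frac{g_M(2k-g_M)}{r^2}+\frac{2g_M'}r\Big]<\frac dN.\qquad∎$$

**Lemma C.3.** *For any function $w$ of all players' data and private randomness with $\|w\|_\tau<\infty$,*

$$\Big|\int\pi\chi^2\,\mathbb E_\mu[w\cdot(\delta(\bar x)-\mu)]\,d\mu\Big|\lesssim\sqrt\tau\,\|w\|_\tau .$$

*Proof.* By sufficiency, we may replace $w$ by $\mathbb E[w\mid\bar x]$, which does not increase the norm. The integral then equals $-\int M\,w\cdot\operatorname{Cov}(\mu,\chi(\mu)^2\mid\bar x)\,d\bar x$. For independent posterior draws $\mu,\mu'$, Cauchy–Schwarz gives

$$|\operatorname{Cov}(\mu,\chi^2\mid\bar x)|^2\le\mathbb E[\chi^2\mid\bar x]\;\mathbb E\big[|\mu-\mu'|^2(\chi(\mu)-\chi(\mu'))^2\mid\bar x\big].$$

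As $\log\pi$ is Lipschitz, $M$ is comparable to $\pi$, and the posterior density is $\lesssim e^{c|\mu-\bar x|-N|\mu-\bar x|^2/2}$. By (3) and the Lipschitz bounds on $\log\chi$ and $\log\ell$,

$$|\chi(\mu)-\chi(\mu')|\lesssim\tau\chi(\bar x)\ell(\bar x)\,e^{c|\mu-\bar x|+c|\mu'-\bar x|}.$$

The last conditional expectation is therefore $\lesssim\tau^2\chi(\bar x)^2\ell(\bar x)^2$. Since $\|w\|_\tau^2=\int M|w|^2\,\mathbb E[\chi^2\mid\bar x]\,d\bar x$, Cauchy–Schwarz and (7) finish the proof. ∎

**Proof of Theorem 5.2.** The first claim is part of Lemma C.2. For the second, let player $i$ use an attack $u$ and an estimate $\theta$. Set

$$w_1=\delta(\bar x+u/N)-\delta(\bar x),\qquad w_2=\theta-\delta(\bar x).$$

These are the changes in the rivals' estimate and in the player's own estimate. The player's loss in expected reward is

$$\mathbb E_\mu\big[u^\top Au-|w_1|^2+\lambda_i|w_2|^2\big]+2\,\mathbb E_\mu\big[u^\top Az+(\lambda_iw_2-w_1)\cdot(\delta(\bar x)-\mu)\big].$$

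By Lemma C.2, $|w_1|\le2|u|/N$. The first integrand is thus at least $(C'-4/N^2)|u|^2+\lambda_i|w_2|^2$.

Suppose that the loss is nonpositive for all $\mu$. Cauchy–Schwarz then bounds $\mathbb E_\mu[|u|^2+|w_2|^2]$ uniformly in $\mu$, so we may integrate against $\pi\chi^2$. Lemmas C.1 and C.3 give

$$\|u\|_\tau^2+\|w_2\|_\tau^2\lesssim\sqrt\tau\,(\|u\|_\tau+\|w_2\|_\tau).$$

Letting $\tau\to0$, Fatou's lemma shows that $u=w_2=0$ almost surely. ∎

## D Proofs on translation-invariant mechanisms

**Proof of Theorem 6.1, part 1.** Let $P$ be the leading form, which has even degree $q<d$. Define $\psi$ by dividing the Fourier transform of $e^{-|x|^2}$ by $(-1)^{q/2}P(\xi)$. The quotient is integrable, so $\psi$ is real and smooth, with $P(\nabla)\psi=e^{-|x|^2}$.

Use a smooth dyadic partition in frequency. The frequencies $|\xi|\gtrsim1$ contribute a Schwartz function. By rescaling, those with $|\xi|\approx2^{-j}$ contribute $O(2^{-j(d-q+|\alpha|)}\langle2^{-j}x\rangle^{-n})$ to $\partial^\alpha\psi$, for every $n$. Summing over $j\ge0$ gives $|\partial^\alpha\psi|\lesssim\langle x\rangle^{q-d-|\alpha|}$.

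Let $s=1/2$ and

$$f(x)=-\frac1{\Gamma((q+s)/2)}\int_0^\infty t^{s/2-1}e^{-t}\,\psi(\sqrt t\,x)\,dt .$$

Then $P(\nabla)f=-\langle x\rangle^{-q-s}$. Since $0<s<d-q$, rescaling $t$ by $|x|^2$ gives $|\partial^\alpha f|\lesssim\langle x\rangle^{-s-|\alpha|}$. Thus $v=\nabla f$ satisfies the hypothesis of Lemma B.1, and Euler's identity gives

$$D_Pv=qP(\nabla)f=-q\langle x\rangle^{-q-s}.$$

For small $\varepsilon$ and large $L$, the lemma yields $\Delta(\mu)<0$ for all $\mu$. ∎

**Proof of Theorem 6.1, part 2.** We use $\chi$ as a prior. For fixed vectors $x,u$, set

$$J(x,u)=\mathbb E\big[(W(z+u)-W(z))\,\chi(x-z)\big].$$

We claim that for small $\tau$ and all $x,u$,

$$J(x,u)\ge\chi(x)\Big(\tfrac12R(u)-c\,\tau^{q/(q-1)}\ell(x)^q\Big).\tag{8}$$

First let $|u|\ge1$. We have $|\chi(x-z)/\chi(x)-1|\le\tau e^{|z|}$. Regularity and Cauchy–Schwarz give $J\ge\chi(x)R(u)(1-c\tau)$, which implies (8).

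Now let $|u|\le1$, and expand

$$\chi(x-z)=\sum_{|\alpha|\le q-2}\partial^\alpha\chi(x)\frac{(-z)^\alpha}{\alpha!}+S(z).$$

By (3) and the Lipschitz bounds on $\log\chi$ and $\log\ell$, we have $|S|+|\nabla S|\lesssim\tau\chi(x)\ell(x)^{q-1}e^{c|z|}$.

The term $\alpha=0$ contributes $\chi(x)R(u)$ to $J$. For $|\alpha|=j\ge1$, write $z^\alpha$ as a combination of the $H_\beta$ with $|\beta|\le j$. By (2),

$$\mathbb E[(W(z+u)-W(z))H_\beta(z)]=\partial^\beta R(u)-\partial^\beta R(0)=O(|u|^{q-j}).$$

This term thus contributes $O(\tau\chi\ell^j|u|^{q-j})$. The remainder contributes

$$\int W(y)\big[(\phi S)(y-u)-(\phi S)(y)\big]dy=O(\tau\chi\ell^{q-1}|u|).$$

Altogether,

$$J(x,u)\ge\chi(x)\Big(R(u)-c\tau\sum_{j=1}^{q-1}\ell(x)^j|u|^{q-j}\Big).$$

The leading form and $R$ are both positive away from zero, so $R(u)\gtrsim|u|^q$ on the unit ball. Young's inequality bounds $\tau\ell^j|u|^{q-j}$ by an arbitrarily small multiple of $|u|^q$ plus $O(\tau^{q/j}\ell^q)$. As $j\le q-1$, this proves (8).

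Finally, let $u$ be a safe attack, with value $u(x)$ at the observation $x$. Since $W$ is bounded below and $\chi$ is integrable, Tonelli's theorem gives

$$0\ge\int\chi(\mu)\Delta(\mu)\,d\mu=\int\mathbb E\,J(x,u(x))\,dx,$$

where the expectation is over private randomness. As $q\ge d$, we have $\ell^q\le\ell^d$. Hence (3) and (8) imply

$$\int\chi(x)\,\mathbb ER(u(x))\,dx\lesssim\tau^{1/(q-1)}.$$

By Fatou's lemma, $\mathbb ER(u(x))=0$ for almost every $x$. Therefore $u=0$ almost surely. ∎

**Proof of Theorem 6.2.** Let the noise have covariance $\Sigma$. If player $i$ adds the bias $b$, then $Z_{ijl}=b+\zeta$ with $\zeta=z^i+\omega z^j+\omega^2z^l$. This centered Gaussian vector satisfies

$$\mathbb E\zeta\zeta^\top=(1+\omega^2+\omega^4)\Sigma=0 .$$

By Wick's formula, every nonconstant monomial in the coordinates of $\zeta$ has mean zero. Thus $\mathbb ET_q^i=|b|^q$ for each even $q$. The term $T_2^i/N^2$ cancels the gain from the rivals' errors, and $R(b)=\eta|b|^q$.

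The net cost is a polynomial of the form $W(y)=\eta|y|^q+\text{lower-order terms}$, so the mechanism is regular. The substitution $y=\Sigma^{1/2}y'$ makes the noise standard. It preserves regularity, and turns the leading form into $\eta|\Sigma^{1/2}b|^q$. The proof of Theorem 6.1 uses only these properties of $W$, so the mechanism is Stein-proof.

For budget balance, note that $Z_{jli}=\omega^2Z_{ijl}$. The three cyclic shifts of a triple together carry the factor $1+\omega^{2q}+\omega^{4q}$, which vanishes when $3\nmid q$. If $N\ge4$, each term can instead be paid to the players outside its triple, which changes $W$ only by a constant. ∎

**Proof of Corollary 6.3.** For part 1, the case $q=2$ is immediate from Theorem 6.1. For general $q$, we use Theorem 1 of Dol'nikov and Karasev (2011). It states that for every even $j$ and every $n$, any homogeneous polynomial of degree $j$ in sufficiently many variables, depending only on $j$ and $n$, is a multiple of $|b|^j$ on some $n$-dimensional subspace.

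On any nonzero subspace, the leading form of $R$ is nonnegative and has even degree at most $q$. Pass to a large subspace on which this form is a multiple of a power of the norm. If the multiple is zero, the leading form on the new subspace has higher degree, and we repeat. This stops after at most $q/2$ steps.

If $d$ is large enough in terms of $q$, we thus find a subspace $E$ with $\dim E>q$ on which the leading form is positive away from zero. An attack that reads and changes only the components in $E$ faces the net cost $y\mapsto\mathbb EW(y+z_{E^\perp})$, whose deterrent is $R|_E$. Part 1 of Theorem 6.1, applied in $E$, shows that honesty is dominated.

For part 2, invariance gives $R(b)=\sum_{j\ge1}c_j|b|^{2j}$. Theorem 6.1 forces $c_j=0$ for $2j<d$. By (2), $V=\sum_jc_j^2n_j$, where for $j\ge d/2$,

$$n_j=(\nabla\cdot\nabla)^j|b|^{2j}=\prod_{l=1}^j2l(2l+d-2)\ge(2d)^jj!\ge(d^2/e)^j .$$

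For $|b|^2\le d/2$, Cauchy–Schwarz now gives

$$R(b)^2\le V\sum_{j\ge d/2}\frac{|b|^{4j}}{n_j}\le V\sum_{j\ge d/2}(e/4)^j\le4V(e/4)^{d/2}.$$

The claim follows from $(e/4)^{1/4}<0.91$. ∎
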